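\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Capacity-Distortion Tradeoff of Finite-Alphabet Memoryless ISAC with Correlated Sensing and Channel States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In integrated sensing and communication (ISAC), one signal both carries a message and probes the environment. Liu, Li, Liu, Lu, and Han determined the best rate under an expected sensing distortion constraint for a memoryless point-to-point channel with echo feedback, a sensing state correlated with the channel state, and imperfect state information at the receiver. In this paper, a short self-contained proof of their theorem is given for finite alphabets, covering adaptive encoders, block estimators, and every feasible distortion including the minimum. The converse samples a letter from a code, and the achievability samples a code from a letter. Both operations preserve expected distortion exactly, and in each direction the rate is controlled by a single expectation involving the same likelihood ratio. The proof needs no optimal estimator, concavity of the tradeoff, Fano's inequality, or typical sequences. Two examples examine the minimum distortion and the role of the finite alphabets.
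\end{abstract}

\begin{IEEEkeywords}
Integrated sensing and communication, capacity-distortion tradeoff, generalized feedback, likelihood ratio.
\end{IEEEkeywords}

\section{Introduction}

A vehicle that transmits data also hears the echoes of its own signal, and these echoes describe the traffic around it. Integrated sensing and communication (ISAC) uses one waveform for both purposes \cite{survey}. Since the waveform that carries the most data need not be the best probe, the two tasks compete. The capacity-distortion function $C(D)$ measures this competition: it is the largest reliable rate compatible with sensing distortion $D$.

Several studies have determined this function for memoryless channels. In \cite{zhang}, the state is estimated at the receiver, and the distortion constraint is converted into an input cost. In \cite{kobayashi}, the authors treat estimation at the transmitter, with perfect channel state information at the receiver (CSIR). In \cite{liu}, Liu \emph{et al.} allow imperfect CSIR and a sensing state that is only correlated with the channel state. The proofs in \cite{kobayashi,liu} first identify an optimal estimator and the concavity and monotonicity of the tradeoff. They then use Fano's inequality and an entropy expansion for the converse, and typicality and continuity in $D$ for the achievability. In \cite{ahmadipour}, the estimator and concavity lemmas are proved, and the reader is referred to the classical capacity-cost argument for the rest.

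More recent studies seek finer or more general results, such as information-spectrum formulas \cite{chen}, finite-blocklength bounds \cite{nikbakht}, and a strong converse for excess distortion under output feedback \cite{sturma}. The last two also begin with the optimal estimator. For communication alone, a particularly short error analysis is given in \cite{lomnitz}, streamlining that of \cite{shannon}.

The shortest route to the theorem of \cite{liu} that we can assemble from these works combines the reduction in \cite{ahmadipour} with the error analysis in \cite{lomnitz}. However, this route still has to optimize the estimator, establish the shape of the tradeoff curve, and prove a capacity-cost converse with feedback.

In this paper, we remove the first two tasks and reduce the third to one application of Jensen's inequality. A uniformly chosen letter of \emph{any} code, taken together with the code's own estimate, already has a distribution of the form required by the theorem, with the distortion of the code. For the rate, let $M$ be the number of messages and $L$ the likelihood ratio whose logarithm is the information density. We show that
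\begin{align}
\E\big[M^{\one\{\text{correct decoding}\}}/L\big]&<2 &&\text{for every code},\notag\\
\E\big[L\,\one\{\text{decoding error}\}\big]&<M &&\text{for a random code}.\notag
\end{align}
The first bound gives the converse by Jensen's inequality and compactness. The second gives the achievability by the law of large numbers.

The individual devices are classical, and the contribution is the short argument that they form together. The second bound is an averaged form of the estimate in \cite{lomnitz}. Comparing a feedback code with a product output distribution goes back to Kemperman and Kesten (see \cite{wolfowitz}), and such comparisons also underlie the meta-converse \cite{ppv}. The Jensen step is the easy half of the Donsker--Varadhan variational formula \cite{dv}, a known source of Fano-type bounds. The conditional independence that we verify in the converse is the one behind \cite[Lemma~1]{ahmadipour}. A uniform time index is standard \cite{elgamal} and is combined with compactness in \cite{sturma}. Selecting a code by a weighted sum of its performance measures is folklore. None of the results of these works is assumed in the proof of the theorem.

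\section{System Model}\label{sec:model}
We use the model of \cite{liu}. The channel is a discrete memoryless channel $P_{YZ|XS}$ with input $X$, state $S$, receiver output $Y$, and echo $Z$. The transmitter estimates a sensing state $S_T$, and the receiver has side information $S_R$. The triples $(S_i,S_{T,i},S_{R,i})$ are i.i.d.\ with an arbitrary probability mass function (PMF) $P_{SS_TS_R}$ and are independent of the message. As usual for a discrete memoryless channel, all alphabets are finite; Section~\ref{sec:infinite} discusses infinite ones. Logarithms are to base $2$.

A code of length $n$ and rate $R\ge0$ has
\begin{enumerate}
\item a message $W$ uniform on $[1:M]$, where $M=\lceil2^{nR}\rceil$;
\item encoding maps $X_i=f_i(W,Z^{i-1})$ for $i\in[1:n]$;
\item a decoding map $\hat W=h(Y^n,S_R^n)\in[1:M]$;
\item an estimate $\hat S_T^n$, which is any function of $(X^n,Z^n)$.
\end{enumerate}
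Given $d:\mathcal S_T\times\hat{\mathcal S}_T\to[0,\infty)$, its performance measures are
\begin{equation}
P_e=\Pr(\hat W\ne W),\qquad \Delta=\frac1n\sum_{i=1}^n\E[d(S_{T,i},\hat S_{T,i})].\notag
\end{equation}
The pair $(R,D)$ is achievable when some sequence of rate-$R$ codes has $P_e\to0$ and $\limsup_n\Delta\le D$. The supremum of such $R$ is $C(D)$.

Write $U=(S,S_T,S_R,Y)$ for the variables hidden from the transmitter and $V=(Y,S_R)$ for those seen by the receiver. One channel use is described by the kernel
\begin{equation}
K(u,z|x)=P_{SS_TS_R}(s,s_T,s_R)P_{YZ|XS}(y,z|x,s).\notag
\end{equation}
Its marginals and conditionals, such as $K(v|x)$ and $K(z|x,v)$, are also denoted by $K$. A conditional PMF given an event of probability zero is taken to be an arbitrary PMF. In this notation, a code induces the distribution
\begin{equation}\label{eq:code}
P(w,u^n,z^n)=\frac1M\prod_{i=1}^nK(u_i,z_i|x_i),
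\end{equation}
where $x_i=f_i(w,z^{i-1})$. \emph{The aim is to obtain $C(D)$ directly from \eqref{eq:code}.}

\section{Optimal Capacity-Distortion Tradeoff}\label{sec:main}
This section states the theorem and two lemmas, and then proves the converse and the achievability in turn. Call a PMF of $(X,U,Z,\hat S_T)$ a \emph{single-letter law} if it has the form
\begin{equation}\label{eq:letter}
P_X(x)K(u,z|x)P_{\hat S_T|XZ}(\hat s_T|x,z).
\end{equation}
The pairs $(P_X,P_{\hat S_T|XZ})$ form a compact set, on which $\E[d(S_T,\hat S_T)]$ and $I(X;Y|S_R)$ are continuous. Let $D_{\min}$ be the minimum of the former.

\begin{theorem}[{\cite[Theorem 1]{liu}}]\label{thm:main}
For the finite-alphabet model of Section~\ref{sec:model} and every $D\ge D_{\min}$,
\begin{equation}\label{eq:main}
C(D)=\max I(X;Y|S_R),
\end{equation}
where the maximum is over the single-letter laws with $\E[d(S_T,\hat S_T)]\le D$. No rate is achievable when $D<D_{\min}$.
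\end{theorem}

\begin{remark}\label{rem:letter}
Two facts can be read from \eqref{eq:letter}.
\begin{enumerate}
\item Since $K(u,z|x)=K(z|x)K(u|x,z)$, a PMF is a single-letter law exactly when $Z$ has conditional PMF $K(z|x)$ given $X$, and $U$ has conditional PMF $K(u|x,z)$ given $(X,Z,\hat S_T)$.
\item Since $X$ is independent of $S_R$,
\begin{equation}\label{eq:info}
I(X;Y|S_R)=I(X;V)=\E\bigg[\log\frac{K(V|X)}{P_V(V)}\bigg].
\end{equation}
\end{enumerate}
\end{remark}

The two lemmas pass from codes to letters and back.

\begin{lemma}\label{lem:converse}
For every code there is a single-letter law with $\E[d(S_T,\hat S_T)]=\Delta$ and
\begin{equation}
(1-P_e)\log M\le nI(X;V)+1.\notag
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:direct}
Let a single-letter law have $\E[d(S_T,\hat S_T)]=D_0$. Then $(R,D_0)$ is achievable if $0<R<I(X;V)$ or $R=0$.
\end{lemma}

Both proofs use the likelihood ratio
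\begin{equation}
L=\prod_{i=1}^n\frac{K(V_i|X_i)}{P_V(V_i)},\notag
\end{equation}
where $P_V$ is the marginal of the single-letter law in question.

\subsection{Converse}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:converse}]
Let $J$ be uniform on $[1:n]$ and independent of all other variables, and set
\begin{equation}
(X,U,Z,\hat S_T)=(X_J,U_J,Z_J,\hat S_{T,J}).\notag
\end{equation}
The channel is memoryless, so $Z_i$ has conditional PMF $K(z|x)$ given $X_i$. Fixing $(w,z^n)$ fixes $x^n$ and $\hat s_T^n$, and makes \eqref{eq:code} a product in $u_1,\dots,u_n$. Hence $U_i$ has conditional PMF $K(u|X_i,Z_i)$ given $(W,Z^n)$, and therefore also given $(X_i,Z_i,\hat S_{T,i})$. Neither kernel depends on $i$, so by Remark~\ref{rem:letter} the sampled letter has a single-letter law.

Since $P_V$ is the average of the PMFs of the $V_i$, we have $0<L<\infty$ almost surely. Averaging over $J$ gives
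\begin{equation}
\E[d(S_T,\hat S_T)]=\Delta,\qquad \E[\log L]=nI(X;V).\notag
\end{equation}
Let $A=\one\{\hat W=W\}$. Then
\begin{align}
\E\bigg[\frac{M^A}{L}\bigg]
&\overset{(a)}\le\sum_{w,v^n}\frac{M^{\one\{h(v^n)=w\}}}{M}\sum_{z^n}\prod_{i=1}^nP_V(v_i)K(z_i|x_i,v_i)\notag\\
&\overset{(b)}=\sum_{w,v^n}\frac{M^{\one\{h(v^n)=w\}}}{M}\prod_{i=1}^nP_V(v_i)\notag\\
&\overset{(c)}=\frac{M+(M-1)}{M}<2,\notag
\end{align}
where $(a)$ uses \eqref{eq:code} and $K(v,z|x)=K(v|x)K(z|x,v)$, the outcomes of probability zero only adding nonnegative terms; $(b)$ follows by summing over $z_n,z_{n-1},\dots,z_1$ in this order, because $x_i$ depends only on $(w,z^{i-1})$; and $(c)$ holds because each $v^n$ is decoded to exactly one message. By Jensen's inequality,
\begin{equation}
(1-P_e)\log M-nI(X;V)=\E\bigg[\log\frac{M^A}{L}\bigg]\le\log2=1,\notag
\end{equation}
which proves the lemma.
\end{IEEEproof}

Now let $(R,D)$ be achievable. Apply Lemma~\ref{lem:converse} to each code in the sequence, and pass to a subsequence along which $(P_X,P_{\hat S_T|XZ})$ converges. The limiting law has $\E[d(S_T,\hat S_T)]\le D$ and $I(X;V)\ge R$. By \eqref{eq:info}, this is the converse of Theorem~\ref{thm:main}, and it also forces $D\ge D_{\min}$.

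\subsection{Achievability}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:direct}]
We draw a code from the given law.
\begin{itemize}
\item \emph{Codebook generation}: Independently draw all symbols $X_i(w)\sim P_X$ and all entries $g(x,z)\sim P_{\hat S_T|XZ}(\cdot|x,z)$ of an estimation table.
\item \emph{Encoding}: Send $X_i=X_i(W)$.
\item \emph{Decoding}: Output the first $w$ of maximum likelihood. It maximizes $L_w=\prod_iK(V_i|X_i(w))/P_V(V_i)$.
\item \emph{Estimation}: Output $\hat S_{T,i}=g(X_i,Z_i)$.
\end{itemize}
The quantities $P_e$ and $\Delta$ are now functions of the drawn code, and probabilities and expectations below include the draw.

\emph{Decoding error}: Condition on $W$. For $w\ne W$, the codeword $X^n(w)$ is independent of $V^n$, so $L_w$ has mean $1$ because $\sum_xP_X(x)K(v|x)=P_V(v)$. An error implies $L=L_W\le\sum_{w\ne W}L_w$. Therefore $\E[L\,\one\{\hat W\ne W\}]<M$, and separating the outcomes with $L\le nM$ gives
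\begin{equation}
\E[P_e]\le\Pr(L\le nM)+\frac1n.\notag
\end{equation}
The pairs $(X_i,V_i)$ are i.i.d., so $\frac1n\log L\to I(X;V)$ in probability, whereas $\frac1n\log(nM)\to R$. Thus $\E[P_e]\to0$ if $R<I(X;V)$. If $R=0$, then $M=1$ and $P_e=0$.

\emph{Expected distortion}: The table $g$ is independent of $(X_i,U_i,Z_i)$, so each $(X_i,U_i,Z_i,\hat S_{T,i})$ has the given law. Hence $\E[\Delta]=D_0$. Choose positive $\delta_n\to0$ with $\E[P_e]\le\delta_n^2$. Then $\Delta+P_e/\delta_n$ has mean at most $D_0+\delta_n$, so some deterministic code satisfies
\begin{equation}
\Delta+P_e/\delta_n\le D_0+\delta_n.\notag
\end{equation}
Both terms on the left are nonnegative. This one code therefore has $\Delta\le D_0+\delta_n$ and $P_e\le\delta_n(D_0+\delta_n)\to0$.
\end{IEEEproof}

Applying Lemma~\ref{lem:direct} to a maximizer in \eqref{eq:main} completes the proof of Theorem~\ref{thm:main}.

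\begin{remark}
Table~\ref{tab:compare} sets the proof beside that of \cite{kobayashi,liu}. The argument above also includes two steps that are implicit there: passing from a block estimator to a single-letter law, and finding one deterministic code that meets the error and distortion requirements together.
\end{remark}

\begin{table}[t]
\centering
\caption{Ingredients of the Two Proofs}\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\linewidth}p{0.36\linewidth}p{0.29\linewidth}}
\hline
Step & Proof in \cite{kobayashi,liu} & Section~\ref{sec:main}\\
\hline
Estimator & Optimality lemma & Not optimized\\
Rate bound & Fano's inequality, chain rule, conditioning & One sum and Jensen's inequality\\
Single letter & Concavity and monotonicity of the tradeoff & Uniform time index\\
Error & Typicality, packing lemma & One mean, law of large numbers\\
Distortion & Typical average lemma & Exact equality\\
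Limits & Backoff to $D/(1+\epsilon)$, continuity of the tradeoff & One subsequence\\
\hline
\end{tabular}
\end{table}

\section{Examples}\label{sec:examples}
The two examples in this section concern the scope of Theorem~\ref{thm:main} and are not part of its proof. Both use Hamming distortion with binary estimates.

\subsection{Capacity-Distortion Tradeoff over a Ternary Channel}
Let $X\in\{-1,0,1\}$, let $S$ be a fair bit, and let $Y=Z=SX$ and $S_R=S$. The sensing state $S_T$ is obtained by flipping $S$ independently with probability $1/4$. Write $H_2$ for binary entropy.

\begin{proposition}
For this channel $D_{\min}=1/4$, and for $D\ge1/4$,
\begin{equation}
C(D)=\frac{H_2(p)+1-p}{2},\qquad p=\min\Big\{4D-1,\frac13\Big\}.\notag
\end{equation}
\end{proposition}
\begin{IEEEproof}
A nonzero input reveals $S$ and permits distortion $1/4$ at best. The zero input reveals nothing and gives $1/2$. With $p=P_X(0)$, the least distortion is thus $(1+p)/4$. Moreover, $I(X;Y|S_R)=H(X)/2\le(H_2(p)+1-p)/2$, with equality when the inputs $\pm1$ are equally likely. This expression increases up to $p=1/3$ and decreases afterwards.
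\end{IEEEproof}

In particular, $C(D_{\min})=1/2$, so the endpoint is not a trivial case. No law has distortion $D_{\min}/(1+\epsilon)$, and a backoff argument needs an additional limiting step here. Lemma~\ref{lem:direct} applies directly.

\subsection{Capacity-Distortion Tradeoff over Countable Alphabets}\label{sec:infinite}
Let $X\in\{0,1,2,\dots\}$ and $Y=X$. Let $S=S_T$ be a fair bit, with no CSIR. The echo equals $S$, except that it is erased with probability $1/x$ when the input is $x\ge1$.

A single-letter law with zero distortion must have $X=0$, so the right side of \eqref{eq:main} is $0$ at $D=0$. However, the length-$n$ code with codewords $\{n,n+1\}^n$ has rate $1$, no errors, and distortion at most $1/(2n)$. Hence $C(0)\ge1$, and finiteness cannot simply be deleted from Theorem~\ref{thm:main}. Only the endpoint can fail, as shown in Appendix~\ref{app:countable}.

\begin{proposition}\label{prop:countable}
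Let the alphabets be countable and let $d$ be possibly unbounded. Then \eqref{eq:main} holds, with a supremum in place of the maximum, for every finite $D$ strictly above the infimum of $\E[d(S_T,\hat S_T)]$ over single-letter laws.
\end{proposition}

\section{Conclusion}
We have proved the capacity-distortion theorem of \cite{liu} for finite-alphabet memoryless ISAC channels from Jensen's inequality, the law of large numbers, and compactness. Sampling in either direction between codes and letters preserves expected distortion, so the estimator never has to be optimized and the shape of $C(D)$ never has to be known. It would be interesting to see whether the same approach shortens the known proofs for multi-terminal ISAC models.

\appendices
\section{Proof of Proposition~\ref{prop:countable}}\label{app:countable}
The negative part of the logarithm in \eqref{eq:info} is integrable, because $\E[P_V(V)/K(V|X)]\le1$. The rate bound of Lemma~\ref{lem:converse} is trivial if $I(X;V)=\infty$. Otherwise every term of $\log L$ is integrable, and the proof is unchanged. The proof of Lemma~\ref{lem:direct} is unchanged for $D_0<\infty$, since the law of large numbers also holds with mean $+\infty$. This gives the achievability.

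It remains to replace compactness in the converse. Let $(R,D)$ be achievable, and let $\pi_n$ be the laws supplied by Lemma~\ref{lem:converse}. Their mutual informations $I_n$ satisfy $\liminf_nI_n\ge R$. Fix a single-letter law $\pi_0$ with distortion below $D$, and fix $\theta\in(0,1)$. By Remark~\ref{rem:letter}, $(1-\theta)\pi_n+\theta\pi_0$ is a single-letter law, and its distortion is below $D$ for large $n$. Its mutual information is at least $(1-\theta)I_n$, because $I(X;V)$ is nonnegative and concave in $P_X$ for a fixed channel. The supremum is therefore at least $(1-\theta)R$. Letting $\theta\to0$ finishes the proof.

\end{document}
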